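# THE BURN-IN BUDGET OF GENERATOR-AWARE MEASUREMENT DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how large a measurement budget must be before an exponential tilt of a known reference law can be recovered from partial observations as accurately as Fisher information predicts. Generator-Aware Measurement Design (GAMD) reaches this oracle risk asymptotically in each fixed model. We consider tilts with $r$ bounded features whose covariance eigenvalues lie between fixed positive constants. Panels cost between $1$ and $\Lambda$, and all features can be measured directly at total cost at most $\Lambda$. We prove that, for large $\Lambda$, the worst-case budget needed to come within any fixed factor $\tau>1$ of the oracle is $\Theta(r\Lambda^2)$. For unit costs it is $\Theta(r^3)$, although the KL risk can already be made to vanish at budgets much larger than $r^2$. The lower bound covers every adaptive prospective procedure. The upper bound is a finite-budget oracle inequality with leading constant one. It assumes exact generator expectations and does not depend on the number of variables or panels.

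## 1 INTRODUCTION

When only part of each individual can be measured, a model of a reference population can indicate which part to measure. The GAMD paper (Anonymous, 2027) develops this idea for a target that is an exponential tilt of the reference. It values each subset of variables, or *panel*, by its Fisher information. It proves that a two-stage procedure with budget $B$ asymptotically attains the KL risk $\Phi^\star/(2B)$ of the best allocation.

The constant $\Phi^\star$ is locally minimax optimal, so the remaining room for improvement lies in how soon it is reached. The finite-budget guarantee for GAMD applies once several errors are sufficiently small, and its constants depend on the model. It does not say when that happens. We ask: *at what budget does the oracle risk become attainable by any procedure?*

Two quantities determine the worst-case answer: the number $r$ of shift features, and the cost $\Lambda$ of measuring each of them once. For well-conditioned features, direct measurement gives KL risk $O(r\Lambda/B)$, so one might expect asymptotic theory to apply once $B\gg r\Lambda$. We show that a further factor of $\Lambda$ is necessary and sufficient.

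The obstruction comes from indirect information, which is also the source of GAMD's savings. Many tiny shifts can together make a cheap panel informative about a few large shifts. Fisher information counts this effect in full even when the tiny shifts are undetectable, in which case no procedure can use it.

Under the conditioning and coverage assumptions of Section 5, and with $\varepsilon=r\Lambda^2/B$, our results are as follows.

- For $r\Lambda\le B\le r\Lambda^2$, we construct models in which every prospective procedure has risk $\Omega(\varepsilon^{1/6})$ times the oracle risk at some target. With unit costs and integer $\Lambda\le r$, the factor is $\Omega(\varepsilon^{1/10})$.
- For $B\ge\Lambda$, we give a two-stage procedure, using exact generator expectations, whose risk is at most $1+O(\varepsilon^{1/5}+\varepsilon)$ times the oracle risk at every target.
- We show that GAMD's allocation can have zero information at the truth even when its initialization alone costs a constant multiple of $r\Lambda^2$.

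## 2 RELATED WORK

**Adaptive optimal design.** The oracle criterion belongs to locally optimal design (Chernoff, 1953; Kiefer, 1974). We take the model, the conditional-score identity and the moment initialization from Anonymous (2027). The closest finite-sample result that we know is that of Chaudhuri et al. (2015), whose two-stage active learner attains the analogous constant. They assume a convex loss whose Hessian does not depend on the response and changes multiplicatively with the parameter. Partial measurement violates these conditions, since a panel can have zero information at one target and positive information arbitrarily nearby. Our ridge plays a role similar to their mixing with a uniform design. Fontaine et al. (2021) bound allocation regret in heteroscedastic linear regression. Our lower bound instead concerns targets that share an optimal allocation.

**Finite-sample limits of Fisher information.** Portnoy (1988) and Spokoiny (2012) study likelihood expansions in growing dimension. It is classical that global ambiguity can invalidate a local information bound (Ziv & Zakai, 1969), and Rasooli & Narimani (2026) study global risk when heterogeneous sources are combined. Our magnitude model is a simple example of such ambiguity, and it gives only the threshold $\Lambda^2$.

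The additional factor $r$ comes from a latent-class model in the style of Dawid & Skene (1979), placed below the spectral threshold of Baik et al. (2005). We analyze it by the second-moment method for spiked models (Perry et al., 2018). An isotropic mixture does not show the effect we need. For $n$ samples from a symmetric Gaussian mixture in $\mathbb R^r$ with centers of norm $s\lesssim1$, the minimax error up to sign is of order $\min\{s,s^{-1}\sqrt{r/n}\}$ (Wu & Zhou, 2019). This never exceeds the order predicted by Fisher information. Our construction separates the coordinates that generate the information from those that dominate the loss.

## 3 PROBLEM FORMULATION

**Targets and panels.** A model consists of a known law $Q_0$ for $X=(X_1,\dots,X_d)$, a bounded feature map $\phi$ into $\mathbb R^r$, a compact convex set $\Theta\subset\mathbb R^r$, and a finite family of panels $S\subseteq[d]$ with costs $c(S)$. The target is $Q_\beta$ for an unknown $\beta\in\Theta$, where

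$$\frac{dQ_\beta}{dQ_0}=\exp\{\beta^\top\phi-A(\beta)\}.$$

A *prospective procedure* repeatedly selects a panel $S$, using past data and private randomness, and observes $X_S$ for a fresh target individual. It spends at most $B$ and returns $\widehat\beta\in\mathbb R^r$. Computation with the reference is free, and we treat expectations under any specified $Q_b$ as exactly computable.

**Panel information.** Write $\mu_\beta=\mathbb E_\beta\phi$, $s_\beta=\phi-\mu_\beta$ and $F(\beta)=\operatorname{Var}_\beta(\phi)=\nabla^2A(\beta)$. Panel $S$ has score $m_{\beta,S}=\mathbb E_\beta[s_\beta\mid X_S]$ and information $I_S(\beta)=\operatorname{Var}_\beta(m_{\beta,S})\preceq F(\beta)$. For cost shares $p$ in the probability simplex, set

$$M_\beta(p)=\sum_S\frac{p_S}{c(S)}I_S(\beta),\qquad \Phi_\beta(p)=\operatorname{tr}[F(\beta)M_\beta(p)^{-1}],\qquad \Phi^\star_\beta=\min_p\Phi_\beta(p).$$

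Singular information gives $\Phi_\beta(p)=\infty$.

**Direct coverage.** Panels $T_1,\dots,T_m$ *cover* the features if $[r]$ has a partition $J_1,\dots,J_m$ such that $\phi_{J_j}$ is a function of $X_{T_j}$. A *sweep* measures each $T_j$ on a separate individual and concatenates these feature blocks. It gives an unbiased estimate of $\mu_\beta$. We write $\Lambda$ for a bound on its cost.

**Objective.** Let $\mathcal R_B(\beta)=\mathbb E_\beta D_{\rm KL}(Q_\beta\|Q_{\widehat\beta})$. The *oracle ratio* of a model is

$$\mathcal C_B=\inf_{\text{procedures}}\ \sup_{\beta\in\Theta}\ \frac{\mathcal R_B(\beta)}{\Phi^\star_\beta/(2B)}.$$

The procedure may depend on the model and on $B$. Throughout, $\varepsilon=r\Lambda^2/B$.

## 4 ALGORITHM: RIDGE-STABILIZED MEASUREMENT DESIGN

An initialization error $\delta$ can create spurious information of order $\delta^2$. We protect the design with a ridge slightly above this level, and supply the ridge with data from additional sweeps. Set

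$$\theta=\min\{\varepsilon^{1/5},\theta_0\},\qquad \eta=\frac{C_0r\Lambda}{\theta^3B},\qquad N=\left\lfloor\frac{\theta B}{\Lambda}\right\rfloor .$$

The small constant $\theta_0$ and the large constant $C_0$ depend only on $\kappa$ in Assumption 1 below.

### 4.1 INITIALIZATION ESTIMATE

Average two independent batches of $N$ sweeps to obtain $\widehat\mu$ and $\widehat\mu'$. As in GAMD, let

$$\widetilde\beta=\arg\min_{b\in\Theta}\{A(b)-b^\top\widehat\mu\}.\tag{1}$$

In the exceptional case $\eta>1$, we instead compute (1) from a single batch of $\lfloor B/\Lambda\rfloor$ sweeps, return it, and stop.

### 4.2 RIDGE PANEL DESIGN

With $\widetilde F=F(\widetilde\beta)$, make a measurable choice

$$\widehat p\in\arg\min_p\operatorname{tr}\big[\widetilde F(M_{\widetilde\beta}(p)+\eta I)^{-1}\big],\qquad H=M_{\widetilde\beta}(\widehat p)+\eta I,\qquad h=\lambda_{\min}(H).$$

Put $\bar c=(\sum_S\widehat p_S/c(S))^{-1}$ and $n=\lfloor(1-3\theta)B/\bar c\rfloor$. Draw panels $S_1,\dots,S_n$ independently with probabilities $\bar c\,\widehat p_S/c(S)$. Each has expected cost $\bar c$. If their total cost exceeds $(1-2\theta)B$, abort and return $\widetilde\beta$. The budget is therefore never exceeded.

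### 4.3 MAIN ACQUISITION AND MOMENT MATCHING

Measure these panels, obtaining $Y_1,\dots,Y_n$. Form the following statistic and its mean under $Q_b$:

$$\widehat g=\frac1{n\bar c}\sum_{i=1}^n m_{\widetilde\beta,S_i}(Y_i)+\eta\widetilde F^{-1}(\widehat\mu'-\mu_{\widetilde\beta}),$$

$$g(b)=\sum_S\frac{\widehat p_S}{c(S)}\mathbb E_b\,m_{\widetilde\beta,S}+\eta\widetilde F^{-1}(\mu_b-\mu_{\widetilde\beta}).$$

Let $\mathcal K=\{b\in\Theta:\|b-\widetilde\beta\|\le\theta\sqrt h\}$, and let $\Pi$ be projection onto $\mathcal K$ in the norm $\|v\|_\sim=(v^\top\widetilde Fv)^{1/2}$. Return the fixed point

$$\widehat\beta=\Pi\big(\widehat\beta+H^{-1}\{\widehat g-g(\widehat\beta)\}\big).\tag{2}$$

Appendix C shows that this map is a contraction. Matching a frozen score follows Gallant & Tauchen (1996). Here it means that the main sample enters through one vector, so no uniform control of the likelihood is needed.

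## 5 THEORETICAL ANALYSIS

We first specify the model class, then state the two bounds, and finally compare with GAMD.

**Assumption 1** (Conditioning). *For every $b$ within Euclidean distance one of $\Theta$, we have $\kappa^{-1}I\preceq F(b)\preceq\kappa I$.*

Every bounded minimal family satisfies this for some $\kappa$. We hold $\kappa$ fixed while the model varies. No bound below depends on $\sup\|\phi\|$.

**Assumption 2** (Costs and coverage). *Every panel has $1\le c(S)\le\Lambda$, and some covering family has total cost at most $\Lambda$.*

With unit costs, direct coverage always allows $\Lambda=r$. Let $\mathfrak M(r,\Lambda,\kappa)$ denote the models satisfying both assumptions.

**Theorem 1** (Lower bound for all prospective procedures). *There is an absolute constant $c>0$ such that the following holds for $r,\Lambda\ge1$ and $r\Lambda\le B\le r\Lambda^2$.*

*(a) Some model in $\mathfrak M(r,\Lambda,15)$ with two panels has*
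$$\mathcal C_B\ge c\max\{\varepsilon^{1/6},\varepsilon/r\}.$$

*(b) If $\Lambda\le r$ is an integer, some model in $\mathfrak M(r,\Lambda,15)$ with $\Lambda+1$ unit-cost panels has*
$$\mathcal C_B\ge c\,\varepsilon^{1/10}.$$

*Each bound holds already on a finite set of targets with a common oracle allocation.*

Giving that allocation to the learner therefore does not remove the gap.

**Theorem 2** (Uniform oracle inequality). *Under Assumptions 1–2, for every $B\ge\Lambda$ and $\beta\in\Theta$, the procedure of Section 4 satisfies*

$$\mathcal R_B(\beta)\le\big[1+C_\kappa(\varepsilon^{1/5}+\varepsilon)\big]\frac{\Phi^\star_\beta}{2B},$$

*where $C_\kappa$ depends only on $\kappa$.*

For $\tau>1$, define the *burn-in budget* $B_\tau$ as the infimum of those $B_0\ge\Lambda$ for which $\mathcal C_B\le\tau$ for all $B\ge B_0$ and all models in $\mathfrak M(r,\Lambda,\kappa)$.

**Corollary 1** (Sharp burn-in). *Fix $\kappa\ge15$ and $\tau>1$. For every $r$ and every $\Lambda$ exceeding a constant that depends only on $\tau$,*

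$$B_\tau\asymp r\Lambda^2,$$

*with constants depending only on $\kappa$ and $\tau$. The same holds within unit-cost models when $\Lambda\le r$ is an integer. In particular, the burn-in over unit-cost models with direct coverage and Assumption 1 is $\Theta(r^3)$.*

*Proof.* Theorem 2 gives ratio at most $\tau$ when $\varepsilon$ is below a constant. Theorem 1 gives ratio greater than $\tau$ at $\varepsilon=\max\{1,(2\tau/c)^{10}\}$, which is admissible once $\Lambda\ge\varepsilon$. □

GAMD can need a budget of this order for initialization alone.

**Proposition 1** (Failure of the plug-in design). *There is an absolute $c>0$ with the following property. For all $r,\Lambda\ge1$, there is a model in $\mathfrak M(r,\Lambda,15)$ in which GAMD, run at $\beta=0$ with exact computation and an initialization of $N$ sweeps, satisfies*

$$\mathbb P\{\Phi_0(\widehat p)=\infty\}\ge1-200/r\qquad\text{whenever }24r\le N\le cr\Lambda.$$

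*The model can have unit costs if $\Lambda\le r$ is an integer.*

With GAMD's schedule $b_B=B^\gamma$ and large $r,\Lambda$, this failure occurs at budgets of order $(r\Lambda^2)^{1/\gamma}$. For $\Lambda=r$ and the square-root schedule used in its experiments, that is order $r^6$. The proposition concerns GAMD's design value; we do not analyze its final estimator in this example.

## 6 HARD INSTANCES

Both constructions have $X=(Z,W)$ with $Z,W\in\mathbb R^r$, features $\phi=Z$, and $\Theta$ the unit ball. Fix an integer $1\le m\le\min\{r,\Lambda\}$, and partition $[r]$ into residue classes $J_1,\dots,J_m$ modulo $m$. Direct panel $T_j$ reveals $Z_{J_j}$ at cost $\Lambda/m$. One *proxy panel* reveals $W$ at cost one.

**Hidden-sign model.** Fix an integer $1\le k\le r$ and put $L=\sqrt{r/k}$. Under $Q_0$, let $Z$ be uniform on $\{\pm1\}^r$ and set

$$W_a=\xi\,\zeta_aZ_a,\qquad \mathbb E\xi=0,\qquad \mathbb E\zeta_a=t_a=\begin{cases}1/L,&a\le k,\\1,&a>k.\end{cases}$$

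Here $\xi,\zeta_1,\dots,\zeta_r$ are unobserved signs, independent of one another and of $Z$. The proxy reports all features with an unknown common polarity, and reports the first $k$ noisily.

**Proposition 2** (Unusable indirect information). *If $r\ge16$, $B\ge r\Lambda$ and $L^3\max\{1,m/k\}\le\sqrt\varepsilon$, the hidden-sign model has $\mathcal C_B\ge cL$ for an absolute $c>0$.*

The proof shifts each of the last $r-k$ feature means by $\pm\omega$, with $\omega\asymp(rB)^{-1/4}$, and each of the first $k$ by $\pm L^{3/2}\omega$. The first group contributes $Lr\omega^2$ to the squared shift and dominates the loss. After attenuation by $t_a$, it contributes only $r\omega^2/L$ to the squared proxy signal. For large $L$, most of that signal thus comes from the second group, whose shifts are too small to learn.

**Magnitude model.** Let $Z$ be uniform on $\{-1,0,1\}^r$ and $W_a=|Z_a|$. This simpler example handles small $r$.

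**Proposition 3** (Sign ambiguity). *If $B\ge r\Lambda$, the magnitude model has $\mathcal C_B\ge c\,\varepsilon/r$ for an absolute $c>0$.*

## 7 CONCLUSION

For well-conditioned tilts with direct coverage, the oracle risk becomes uniformly attainable at budgets of order $r\Lambda^2$. Two stages suffice, and further adaptivity across individuals does not lower this order.

We have not determined the ratio at every budget. For bounded $r$ and $1\le\varepsilon\le\Lambda$, its worst case is $\Theta(\varepsilon)$, but for large $r$ the exponents in Theorems 1 and 2 differ. The lower bound lets one cheap panel reveal $r$ variables, so restricting panels to a few binary variables may lower the burn-in. We have not optimized constants or analyzed Monte Carlo error.

## A TECHNICAL SETUP AND DIMENSION-FREE REGULARITY

We first show that the square root of panel information is Lipschitz in each direction, uniformly over models. Constants $c,C>0$ depend only on $\kappa$ and may change between lines. Norms without subscripts are Euclidean or operator norms.

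Since $M_\beta(p)\preceq F(\beta)$, we have $\Phi^\star_\beta\ge r$. Coverage makes $\Phi^\star_\beta$ finite. Indeed, if $v^\top m_{\beta,T_j}=0$ for all $j$, then $(F(\beta)v)_a=\mathbb E_\beta[\phi_a\,v^\top m_{\beta,T_j}]=0$ for $a\in J_j$, so $v=0$.

Taylor expansion of $A$ and Assumption 1 give

$$\mathbb E_b e^{v^\top s_b}\le e^{\kappa\|v\|^2/2}\qquad(b\in\Theta,\ \|v\|\le1).\tag{3}$$

In particular, $\|v^\top s_b\|_{L^8(Q_b)}\le C\|v\|$ for every $v$. Also, for $b,b'\in\Theta$ and $u=b'-b$,

$$D_{\rm KL}(Q_b\|Q_{b'})=\int_0^1(1-t)\,u^\top F(b+tu)u\,dt\le\frac\kappa2\|u\|^2.\tag{4}$$

**Lemma 1** (Change of target). *Let $b,b'\in\Theta$, $\delta=\|b-b'\|\le1/8$ and $w=dQ_{b'}/dQ_b$. For every $v$ and $S\subseteq[d]$,*

$$\|w\,v^\top s_{b'}-v^\top s_b\|_{L^2(Q_b)}\le C\delta\|v\|,\tag{5}$$

$$\|v^\top m_{b,S}\|_{L^2(Q_{b'})}\le\sqrt{v^\top I_S(b)v}+C\delta\|v\|,\tag{6}$$

$$\Big|\sqrt{v^\top I_S(b')v}-\sqrt{v^\top I_S(b)v}\Big|\le C\delta\|v\|.\tag{7}$$

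*Inequality (7) holds without the restriction on $\delta$.*

*Proof.* Function norms in this proof are under $Q_b$. Put $u=b'-b$ and $w_t=dQ_{b+tu}/dQ_b$ for $0\le t\le1$. Convexity of $A$ gives $w_t\le e^{tu^\top s_b}$, so $\|w_t\|_8\le C$ by (3). We have $\partial_tw_t=w_t\,u^\top s_{b+tu}$ and $\|\mu_{b+tu}-\mu_b\|\le\kappa\delta$. Hölder's inequality and integration in $t$ give $\|w-1\|_4\le C\delta$. Now (5) follows from

$$w\,v^\top s_{b'}-v^\top s_b=(w-1)v^\top s_b-w\,v^\top(\mu_{b'}-\mu_b).$$

Let $f=v^\top m_{b,S}$. Conditional Jensen gives $\|f\|_4\le C\|v\|$. Since $|\sqrt w-1|\le|w-1|$, we have $\|f\sqrt w\|_2\le\|f\|_2+\|f\|_4\|w-1\|_4$. This proves (6).

For (7), put $y=\|f\|_2$, $y'=(v^\top I_S(b')v)^{1/2}$ and $e=C\delta\|v\|$, which we may assume positive. By (5), Cauchy–Schwarz and (6),

$$y(y-e)\le\mathbb E_{b'}[f\,v^\top s_{b'}]=\mathbb E_{b'}[f\,v^\top m_{b',S}]\le(y+e)y'.$$

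Thus $y'\ge y-2e$. Exchanging $b$ and $b'$ gives the other direction. For $\delta>1/8$, use $I_S\preceq\kappa I$. □

Because $\sum_Sp_S/c(S)\le1$, squaring and summing (7) gives, for $0<t\le1$,

$$M_b(p)\preceq(1+t)\{M_{b'}(p)+Ct^{-1}\delta^2I\}.\tag{8}$$

Taking $S=[d]$ in (7) gives

$$\|F(b)-F(b')\|\le C\delta,\qquad F(b)\preceq(1+C\delta)F(b').\tag{9}$$

**Lemma 2** (Initialization). *For an average $\widehat\mu$ of $N$ sweeps, $\operatorname{Var}(\widehat\mu)\preceq\kappa I/N$. The error $\delta=\|\widetilde\beta-\beta\|$ of (1) satisfies*

$$\mathbb E\delta^4\le C(r/N)^2,\qquad \mathbb P(\delta>t)\le5^re^{-c_1Nt^2}\quad(0<t\le1),$$

*where $c_1>0$ depends only on $\kappa$.*

*Proof.* The blocks of a sweep are independent. Its covariance therefore consists of diagonal blocks of $F(\beta)$, and its centered moment-generating function obeys (3).

Optimality in (1) gives $(\mu_{\widetilde\beta}-\widehat\mu)^\top(\widetilde\beta-\beta)\le0$. Strong convexity then yields $\delta\le\kappa\|\widehat\mu-\mu_\beta\|$. Each coordinate of $\widehat\mu-\mu_\beta$ has fourth moment at most $C/N^2$, which proves the moment bound.

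For a unit vector $v$ and $0<y\le\kappa$, Chernoff's bound gives $\mathbb P\{v^\top(\widehat\mu-\mu_\beta)>y\}\le e^{-Ny^2/(2\kappa)}$. Apply this with $y=t/(2\kappa)$ on a $1/2$-net of the sphere with at most $5^r$ points. □

## B PROOF OF THE LOWER BOUND

We place a uniform prior on sign patterns. We then bound the oracle risk at every pattern and the mutual information that any procedure can collect. Set $c_0=1/32$.

In both models, tilting preserves the independence of the $Z_a$ and the conditional law of $W$ given $Z$. The variance of $Z_a$ is $1/\cosh^2\beta_a$ in the hidden-sign model and $(4+2\cosh\beta_a)/(1+2\cosh\beta_a)^2$ in the magnitude model. Both lie in $[1/15,1]$ for $|\beta_a|\le2$, so both models belong to $\mathfrak M(r,\Lambda,15)$.

Changing the sign of $\beta_a$ conjugates $F$ and all panel information matrices by the same diagonal sign matrix. Hence $\Phi_\beta(p)$ is unchanged, and all the sign patterns below share an oracle allocation.

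### B.1 TWO PRELIMINARY BOUNDS

**Lemma 3** (From mutual information to risk). *In either model, suppose a prior has $\mu_{\beta,a}=\alpha\sigma_a$ for $a\le k$, with independent uniform signs $\sigma_a$. If data $D$ satisfy $\mathsf I(\sigma_{1:k};D)\le k/4$, every estimator based on $D$ has Bayes KL risk at least $k\alpha^2/4$.*

*Proof.* Pinsker's inequality and independence of the signs give

$$\sum_{a\le k}\mathbb E\big(\mathbb E[\sigma_a\mid D]\big)^2\le2\sum_{a\le k}\mathsf I(\sigma_a;D)\le2\,\mathsf I(\sigma_{1:k};D)\le k/2.$$

Thus $\sum_{a\le k}\mathbb E\operatorname{Var}(\sigma_a\mid D)\ge k/2$. The KL loss adds over the coordinates of $Z$, and $|Z_a|\le1$. A second use of Pinsker's inequality gives $D_{\rm KL}(Q_\beta\|Q_{\widehat\beta})\ge\frac12\|\mu_\beta-\mu_{\widehat\beta}\|^2$. The posterior mean minimizes squared error, which proves the claim. □

In the hidden-sign model, put $\nu_a=t_a\tanh\beta_a$. Relative to the uniform law on $\{\pm1\}^r$, the proxy has density

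$$f_\nu(w)=\tfrac12\prod_a(1+\nu_aw_a)+\tfrac12\prod_a(1-\nu_aw_a).$$

Under that uniform law,

$$\langle f_\nu,f_{\nu'}\rangle=\tfrac12\prod_a(1+\nu_a\nu'_a)+\tfrac12\prod_a(1-\nu_a\nu'_a)\le\cosh(\nu^\top\nu')\le e^{(\nu^\top\nu')^2/2}.\tag{10}$$

**Lemma 4** (Proxy information). *Let $J(\nu)$ be the Fisher information of $f_\nu$. If $\|\nu\|\le1$ and $\max_a\nu_a^2\le\|\nu\|^2/4$, then $J(\nu)\succeq\|\nu\|^2I/24$.*

*Proof.* Fix $v$ and let $P(w)=\sum_{a<b}(v_a\nu_b+v_b\nu_a)w_aw_b$. Since $\mathbb E_{\nu'}W_aW_b=\nu'_a\nu'_b$, the derivative of $\mathbb E_{\nu'}P$ at $\nu'=\nu$ in direction $v$ is

$$q=\sum_{a<b}(v_a\nu_b+v_b\nu_a)^2=\|v\|^2\|\nu\|^2+(v^\top\nu)^2-2\sum_av_a^2\nu_a^2\ge\tfrac12\|v\|^2\|\nu\|^2.$$

Under the uniform law, $\|P\|_2^2=q$. Bonami's lemma states that a multilinear polynomial of degree at most two in independent uniform signs has $\|P\|_4\le3\|P\|_2$ (O'Donnell, 2014, Chapter 9). With (10), this gives

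$$\mathbb E_\nu P^2\le\|f_\nu\|_2\|P\|_4^2\le9\sqrt{\cosh1}\;q\le12q.$$

Cauchy–Schwarz against the score gives $q^2\le(\mathbb E_\nu P^2)\,v^\top J(\nu)v$. Hence $v^\top J(\nu)v\ge q/12$. □

### B.2 THE HIDDEN-SIGN MODEL

*Proof of Proposition 2.* Let $\sigma$ be uniform on $\{\pm1\}^r$, and set

$$\omega^2=\frac{c_0}{\sqrt{rB}},\qquad\alpha^2=L^3\omega^2,\qquad \mu_a=\tanh\beta_a=\begin{cases}\alpha\sigma_a,&a\le k,\\\omega\sigma_a,&a>k.\end{cases}$$

The hypotheses give $L\le\sqrt\varepsilon$ and $\varepsilon\le\Lambda$. Since $kL^2=r$,

$$\|\mu\|^2\le2Lr\omega^2=2c_0L\sqrt\varepsilon/\Lambda\le1/16.$$

Therefore $\|\beta\|\le1/2$, and every target lies in $\Theta$.

**Oracle risk.** We have $\nu_a^2=L\omega^2$ for $a\le k$ and $\nu_a^2=\omega^2$ otherwise. Thus $r\omega^2\le\|\nu\|^2\le1$, and Lemma 4 applies because $L\le\sqrt r\le r/4$. The proxy information about $\beta$ is $I_W=GJ(\nu)G$, where $G=\operatorname{diag}(t_a(1-\mu_a^2))$. Since $\sum_at_a^{-2}\le2r$,

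$$\Phi^\star_\beta\le\operatorname{tr}(FI_W^{-1})\le\frac{24}{r\omega^2}\sum_a\frac1{t_a^2(1-\mu_a^2)}\le\frac{52}{\omega^2}.\tag{11}$$

**Information from proxies.** To bound the Bayes risk, we may fix the procedure's private randomness. Give it $\lfloor B\rfloor$ independent proxy observations $D_W$ in advance, and answer its proxy requests from this list. Let $D_Z$ be the transcript of its direct measurements. Its output is a function of $(D_W,D_Z)$.

Fix $\sigma_{1:k}$, and form $\nu,\nu'$ from two independent choices of the remaining signs. Then $\nu^\top\nu'=\omega^2(kL+R)$, where $R$ is a sum of $r-k$ independent uniform signs. By (10), the conditional law of $D_W$ given $\sigma_{1:k}$ has chi-squared divergence from uniform satisfying

$$1+\chi^2=\mathbb E\langle f_\nu,f_{\nu'}\rangle^{\lfloor B\rfloor}\le\mathbb Ee^{B\omega^4(k^2L^2+R^2)}=e^{c_0^2k}\,\mathbb Ee^{c_0^2R^2/r}\le\frac{e^{c_0^2k}}{\sqrt{1-2c_0^2}}.$$

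For the last step, write $e^{\lambda R^2}=\mathbb E_Ue^{\sqrt{2\lambda}UR}$ with $U$ standard normal, and use $\mathbb Ee^{tR}\le e^{rt^2/2}$. Mutual information is at most the average KL divergence to any fixed law, and $D_{\rm KL}\le\log(1+\chi^2)$. Therefore

$$\mathsf I(\sigma_{1:k};D_W)\le c_0^2k+2c_0^2\le c_0k.\tag{12}$$

**Information from direct panels.** Condition on $D_W$, and compare $D_Z$ with the transcript of the same policy when all direct answers are uniform signs. Whatever the history, a measurement of $T_j$ contributes KL divergence at most

$$\sum_{a\in J_j}\mu_a^2\le\lceil k/m\rceil\alpha^2+\lceil r/m\rceil\omega^2.$$

There are at most $Bm/\Lambda$ such measurements. Using the chain rule, $r\omega^2\le k\alpha^2$, and $B\alpha^2/\Lambda=c_0L^3/\sqrt\varepsilon$, we obtain

$$\mathsf I(\sigma;D_Z\mid D_W)\le\frac B\Lambda\{(k+m)\alpha^2+2r\omega^2\}\le\frac{3c_0(k+m)L^3}{\sqrt\varepsilon}\le6c_0k.\tag{13}$$

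**Comparison.** Equations (12) and (13) give $\mathsf I(\sigma_{1:k};D_W,D_Z)\le7c_0k\le k/4$. By Lemma 3, the Bayes risk is at least $k\alpha^2/4=Lr\omega^2/4$. By (11), the oracle risk at each target is at most $26/(B\omega^2)$. Consequently

$$\mathcal C_B\ge\frac{LrB\omega^4}{104}=\frac{c_0^2}{104}\,L.\qquad\square$$

### B.3 THE MAGNITUDE MODEL AND THE CHOICE OF PARAMETERS

*Proof of Proposition 3.* Take $\beta=s\sigma$ with $\sigma$ uniform on $\{\pm1\}^r$ and $s^2=c_0\Lambda/B$. Then $\|\beta\|^2\le c_0$. The proxy coordinates are independent, with $\mathbb P(W_a=0)=(1+2\cosh\beta_a)^{-1}$. Each has Fisher information

$$\frac{2\sinh^2s}{\cosh s\,(1+2\cosh s)^2}\ge\frac{s^2}5,$$

so $\Phi^\star_\beta\le5r/s^2$.

The proxy law does not depend on $\sigma$. Direct panels reveal at most $(Bm/\Lambda)\lceil r/m\rceil\le2rB/\Lambda$ coordinates, each with KL divergence at most $s^2/2$ from uniform. As in (13), the data carry mutual information at most $c_0r$ about $\sigma$.

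The feature means have magnitude $2\sinh s/(1+2\cosh s)\ge s/2$. Lemma 3 gives Bayes risk at least $rs^2/16$. Hence $\mathcal C_B\ge Bs^4/40=c_0^2\varepsilon/(40r)$. □

*Proof of Theorem 1.* For (a), take $m=1$ and $L_0=\varepsilon^{1/6}$. For (b), take $m=\Lambda$ and $L_0=\varepsilon^{1/10}$. In both cases $L_0\ge1$.

Suppose $r\ge\max\{16,L_0^2\}$, and set $k=\lceil r/L_0^2\rceil$. Then $L_0/\sqrt2\le L\le L_0$. The factor $\max\{1,m/k\}$ equals one in (a) and is at most $L^2$ in (b). Proposition 2 gives $\mathcal C_B\ge cL_0$.

Otherwise, $\varepsilon/r\ge L_0^6/\max\{16,L_0^2\}\ge L_0/16$, and Proposition 3 gives the same conclusion. That proposition also supplies the term $\varepsilon/r$ in (a). □

## C PROOF OF THE ORACLE INEQUALITY

Fix the target $\beta$. Write $\Phi^\star=\Phi^\star_\beta$, let $p^\star$ attain it, and put $M^\star=M_\beta(p^\star)$. We prove

$$\mathcal R_B(\beta)\le\{1+C(\theta+\varepsilon\theta^{-4})\}\frac{\Phi^\star}{2B}.\tag{14}$$

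This implies Theorem 2 by the definition of $\theta$.

If $\eta>1$, Lemma 2 and (4) give risk at most $Cr\Lambda/B$. Since $\Phi^\star\ge r$ and $\Lambda<C_0\varepsilon\theta^{-3}$, (14) follows. From now on, assume $\eta\le1$. Then $\theta B\ge\Lambda$, $N\ge\theta B/(2\Lambda)$ and $h\le\kappa+1$.

Fix $C_0=\max\{2,4\log5/c_1\}$. Take $\theta_0\le1/(8\sqrt{\kappa+1})$, reducing it below when needed. Define

$$\delta=\|\widetilde\beta-\beta\|,\qquad\rho^2=\theta^2\max\Big\{\eta,\frac1{2\kappa\Phi^\star}\Big\},\qquad\mathcal E=\{\delta\le\rho\}.$$

Note that $\rho\le\theta$.

### C.1 ACCURACY OF THE DESIGN

The ridge absorbs the additive error in (8).

**Lemma 5** (Design value and localization). *On $\mathcal E$, we have $\operatorname{tr}(\widetilde FH^{-1})\le(1+C\theta)\Phi^\star$ and $\beta\in\mathcal K$.*

*Proof.* The definition of $\Phi^\star$ implies $M^\star\succeq I/(\kappa\Phi^\star)$. On $\mathcal E$, therefore, $\delta^2I\preceq\theta^2(\eta I+M^\star)$. Apply (8) with $t=\theta$:

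$$M^\star\preceq(1+\theta)\{M_{\widetilde\beta}(p^\star)+C\theta(\eta I+M^\star)\}.$$

For small $\theta_0$, rearranging gives $M^\star\preceq(1+C\theta)(M_{\widetilde\beta}(p^\star)+\eta I)$. By (9), $\widetilde F\preceq(1+C\theta)F(\beta)$. Optimality of $\widehat p$ now proves the first claim.

For small $\theta_0$ it follows that $1/(\kappa h)\le\operatorname{tr}(\widetilde FH^{-1})\le2\Phi^\star$. Also $h\ge\eta$. Thus $\rho^2\le\theta^2h$, so $\beta\in\mathcal K$. □

### C.2 ACCURACY OF MOMENT MATCHING

The next bound loses only $h^{-1/2}$ when $H$ is inverted. This is what allows the threshold to match the lower bound.

**Lemma 6** (Contraction). *Equation (2) has a unique solution. If $\beta\in\mathcal K$, then*

$$D_{\rm KL}(Q_\beta\|Q_{\widehat\beta})\le\frac{1+C\theta}2\,\big\|H^{-1}\{\widehat g-g(\beta)\}\big\|_\sim^2 .$$

*Proof.* Differentiation under the expectation gives

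$$Dg(b)=\sum_S\frac{\widehat p_S}{c(S)}\mathbb E_b[m_{\widetilde\beta,S}\,s_b^\top]+\eta\widetilde F^{-1}F(b),\qquad Dg(\widetilde\beta)=H.$$

For $b\in\mathcal K$, (5), (9) and Cauchy–Schwarz yield

$$\begin{aligned}|u^\top(Dg(b)-H)v|&\le C\|b-\widetilde\beta\|\,\|v\|\Big(\sum_S\frac{\widehat p_S}{c(S)}\sqrt{u^\top I_S(\widetilde\beta)u}+\eta\|u\|\Big)\\&\le C\theta\sqrt h\,\|v\|\sqrt{u^\top Hu}.\end{aligned}$$

The last step uses $\sum_S\widehat p_S/c(S)\le1$ and $\eta\le1$. Substituting $u=H^{-1}z$ gives $\|H^{-1}Dg(b)-I\|\le C\theta$. The same bound holds in $\|\cdot\|_\sim$ after changing $C$.

The set $\mathcal K$ is compact and convex, and $\Pi$ is nonexpansive. For small $\theta_0$, the map in (2) is therefore a contraction of $\mathcal K$. If $\beta\in\mathcal K$, then $\Pi\beta=\beta$, and

$$\|\widehat\beta-\beta\|_\sim\le C\theta\|\widehat\beta-\beta\|_\sim+\|H^{-1}\{\widehat g-g(\beta)\}\|_\sim .$$

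Finally, $F(b)\preceq(1+C\theta)\widetilde F$ throughout $\mathcal K$ by (9). Apply (4). □

For the analysis, define $\widehat g$ on aborted runs too, by imagining that the drawn panels were measured. Given $\widetilde\beta$, its mean is then exactly $g(\beta)$.

**Lemma 7** (Variance). *On $\mathcal E$,*

$$\operatorname{Var}(\widehat g\mid\widetilde\beta)\preceq(1+C\theta+C\varepsilon\theta^{-4})\,H/B.$$

*Proof.* The two parts of $\widehat g$ are conditionally independent. By (6) and $\delta^2\le\theta^2h$, the first has covariance at most

$$\frac1{n\bar c}\sum_S\frac{\widehat p_S}{c(S)}\mathbb E_\beta[m_{\widetilde\beta,S}m_{\widetilde\beta,S}^\top]\preceq\frac{1+\theta}{n\bar c}\Big\{M_{\widetilde\beta}(\widehat p)+\frac{C\delta^2}\theta I\Big\}\preceq\frac{1+C\theta}{n\bar c}H.$$

Here $n\bar c\ge(1-3\theta)B-\Lambda\ge(1-4\theta)B$. By Lemma 2, the second has covariance at most $\kappa^3\eta^2I/N\preceq\kappa^3\eta H/N$. Finally, $\eta/N\le2C_0\varepsilon/(\theta^4B)$. □

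### C.3 EXPECTED RISK

*Proof of Theorem 2.* Lemmas 5–7 bound the contribution of runs in $\mathcal E$ that do not abort by the right side of (14). Let $\mathcal B$ be the event consisting of all remaining runs, and set $x=N\rho^2$. Then $x\ge C_0r/2\ge r$.

Lemma 2 and the choice of $C_0$ give $\mathbb P(\mathcal E^c)\le e^{-c_1x/2}$. Given $\widetilde\beta$, the drawn costs lie in $[0,\Lambda]$, and their sum has mean at most $(1-3\theta)B$ and variance at most $\Lambda B$. Bernstein's inequality bounds the abort probability by $e^{-\theta^2B/(3\Lambda)}\le e^{-x/3}$. Hence $\mathbb P(\mathcal B)\le2e^{-cx}$.

We next bound the loss on every run. Since $\Phi^\star\le\Phi_\beta(\widehat p)$, we have $\lambda_{\min}(M_\beta(\widehat p))\le\kappa r/\Phi^\star$. Inequality (8) with $t=1$ gives

$$h\le\eta+2\kappa r/\Phi^\star+C\delta^2,\qquad\text{so}\qquad\theta^2h\le C(r\rho^2+\delta^2).$$

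The output always lies in $\mathcal K$, so its loss is at most $C(r\rho^2+\delta^2)$ by (4). Lemma 2 and $r\le x$ give $\mathbb E\delta^4\le C\rho^4$. By Cauchy–Schwarz, the contribution of $\mathcal B$ is at most

$$Cr\rho^2e^{-cx}\le\frac{Cx^3e^{-cx}}{N^2\rho^2}\le\frac{C\Lambda^2\Phi^\star}{\theta^4B^2}\le\frac{C\varepsilon}{\theta^4}\,\frac{\Phi^\star}B .$$

This proves (14). □

## D FAILURE OF THE PLUG-IN DESIGN

At the reference law, the hidden-sign proxy has no Fisher information. We show that initialization noise nevertheless leads GAMD to spend its whole main budget on it.

*Proof of Proposition 1.* Use the hidden-sign model with $k=r$. Take $m=1$, or $m=\Lambda$ for unit costs. At $\beta=0$, the coordinates of $\widehat\mu$ are independent averages of $N$ uniform signs, with $\mathbb E\widehat\mu_a^2=1/N$ and $\mathbb E\widehat\mu_a^4\le3/N^2$. Chebyshev's and Markov's inequalities show that, with probability at least $1-8/r-192/r$,

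$$\frac r{2N}\le\|\widehat\mu\|^2\le\frac{3r}{2N}\le\frac1{16},\qquad\max_a\widehat\mu_a^2\le\frac r{8N}.$$

On this event, (1) gives $\tanh\widetilde\beta_a=\widehat\mu_a$ for every $a$, and $\|\widetilde\beta\|\le2\|\widehat\mu\|$. Since $f_\nu$ is even in $\nu$, we have $I_W(0)=0$. Lemma 4 and (7) therefore give

$$c\|\widehat\mu\|^2I\preceq I_W(\widetilde\beta)\preceq C\|\widehat\mu\|^2I.$$

Every direct panel satisfies $\operatorname{tr}I_{T_j}/c(T_j)\le\lceil r/m\rceil m/\Lambda\le2r/\Lambda$.

GAMD minimizes the convex function $\Phi_{\widetilde\beta}$. At the allocation that uses only the proxy, its directional derivative toward $T_j$ is

$$\operatorname{tr}(FI_W^{-1})-\frac{\operatorname{tr}(I_W^{-1}FI_W^{-1}I_{T_j})}{c(T_j)}\ge\frac{cr}{\|\widehat\mu\|^2}-\frac{Cr}{\Lambda\|\widehat\mu\|^4},$$

with all matrices evaluated at $\widetilde\beta$. Since $\Lambda\|\widehat\mu\|^2\ge r\Lambda/(2N)$, every such derivative is positive when $N/(r\Lambda)$ is below an absolute constant. The proxy-only allocation is then the unique minimizer. Its information at the truth is $I_W(0)=0$, so $\Phi_0(\widehat p)=\infty$. □
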